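# Split fixed point problems in $L^1$: the linear operators for which a convergent method exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the problem of finding $x=Tx$ with $Ax=SAx$, where $A$ is a given bounded linear operator on real $L^1[0,1]$ and $T,S$ are arbitrary nonexpansive self-mappings of that space. We prove that a Borel method, possibly randomized, which converges to a solution of every consistent problem exists if and only if $A$ is a weighted composition operator. For such $A$, a random iteration converges in norm almost surely. For every other $A$, no Borel method converges on all consistent problems, even weakly and with positive probability. On $\ell^1$, the corresponding condition is that each row of $A$ tends to zero. We also show that no such method exists for the hierarchical Minty variational inequality in $L^1[0,1]$ whose upper-level operator is a nonzero constant.

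**MSC:** 47H09; 47J25; 47B33; 03E15

**Keywords:** split common fixed point problems; hierarchical variational inequalities; nonexpansive mappings; weighted composition operators; convergence analysis

## 1 Introduction

The *split feasibility problem* of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the two sets by fixed point sets and obtained the *split common fixed point problem* (SCFPP). Moudafi [3] gave a weakly convergent algorithm for it in Hilbert spaces. Censor, Gibali and Reich [4] passed to variational inequalities, and Ansari, Nimana and Petrot [5] to variational inequalities over fixed point sets. Ansari, Rehan and Wen [6] then sought a solution of such a *split hierarchical problem* that is also fixed by a further nonexpansive mapping $K$. In all these results the linear operator may be any bounded one.

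One aim of [6] was to do without strong nonexpansiveness. The operator offered there for this purpose ([6], Example 2.2) fails to be strongly nonexpansive in the norm $|x_1|+|x_2|$. The numerical example of [6] uses the same norm, whereas its convergence theorem is set in Hilbert spaces. This leads us to ask which split problems can be solved in the geometry of these examples. The question has independent interest, because mappings that preserve order and integrals are nonexpansive in $L^1$ [7].

Earlier work does not answer it. Banach space methods for split problems, such as [8], use uniform convexity and smoothness. Ishikawa [9] and Suzuki [10] approximate common fixed points in arbitrary Banach spaces, but for commuting mappings on compact sets. The recent algorithms for the $\ell^1$ norm in [11, 12] treat one mapping in finite dimension. Neumann [13] studied the computational difficulty of finding fixed points in uniformly convex spaces.

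Let $X,Y$ be real separable Banach spaces and $A:X\to Y$ a bounded linear operator. For nonexpansive $T:X\to X$ and $S:Y\to Y$, the SCFPP is to find

$$x^*\in\operatorname{Fix}(T)\quad\text{such that}\quad Ax^*\in\operatorname{Fix}(S).\tag{1}$$

We write $\Gamma(T,S)$ for its solution set and call $(T,S)$ *consistent* if $\Gamma(T,S)\ne\emptyset$. This is the problem of [6] with $K=I$ and zero upper-level operators. Given $f:X\to X^*$, the *hierarchical Minty variational inequality problem* is to find $x^*\in\operatorname{Fix}(T)$ with

$$\langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T).\tag{2}$$

In this paper we determine all operators $A$ on $L^1[0,1]$, and all operators on $\ell^1$, for which some Borel method solves every consistent problem (1) (Theorem 3.3). On $L^1[0,1]$ they are the weighted composition operators, and the additional mapping $K$ can then be included. On $\ell^1$ they are the matrices whose rows tend to zero. The main work lies in necessity, which has to be proved for each remaining operator and against every Borel method. The same construction shows that (2) admits no convergent Borel method in $L^1[0,1]$ when $f$ is a nonzero constant.

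Several known ideas enter the proofs. Our random iteration adapts Papadimitriou's random walk for clauses with two variables [14], the stochastic Fejér arguments of Combettes and Pesquet [15], and Halpern's anchor [16]. The converse starts from Kalton's representation of operators on $L^1$ [17]. It encodes an integer by a coordinate function, as in the long code [18]. Thornton [19] established a related contrast between clauses with two and with three variables for Borel constraint problems.

## 2 Preliminaries

All measures are $\sigma$-finite, $\mathbb N=\{1,2,\dots\}$, and $L^1=L^1[0,1]$. We write $|E|$ for Lebesgue measure and $\theta_*\mu$ for an image measure. Let $\mathcal N(X)$ be the set of nonexpansive self-mappings of $X$, with the topology of pointwise convergence. It is a Polish space, and $(T,x)\mapsto Tx$ is continuous.

**Definition 2.1** A bounded linear operator $A:L^1\to L^1$ is a *weighted composition operator* if $Ax=g\cdot(x\circ\sigma)$ for some Borel functions $g:[0,1]\to\mathbb R$ and $\sigma:[0,1]\to[0,1]$.

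**Definition 2.2** A *method* for $A$ is a sequence of Borel mappings
$$M_n:\mathcal N(X)\times\mathcal N(Y)\times\Omega_0\to X,$$
where $(\Omega_0,\mathbb P)$ is a standard Borel probability space. The point $M_n(T,S,\omega)$ is its $n$th iterate.

**Remark 2.1** Definition 2.2 covers every scheme built by Borel operations from values of $T$ and $S$ and from random numbers. It allows unlimited memory, arbitrary dependence on $A$, and even complete knowledge of $T$ and $S$.

**Example 2.1** Give $\mathbb R^2$ the $\ell^1$ norm. Let $T(s,t)=(\frac23s+\frac13t,\frac13s+\frac23t)$, as in [6], and let $K(s,t)=(s+t,0)$. Both mappings are nonexpansive, and their only common fixed point is $0$. Both preserve $s+t$. Hence the iteration $x_{n+1}=\lambda_nx_n+(1-\lambda_n)KTx_n$, started at $(1,0)$, does not converge to $0$ for any $\{\lambda_n\}$. This iteration is the algorithm of [6] with $S=I$ and zero upper-level operators, so that algorithm does not carry over to this norm.

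Let $\operatorname{med}(x,y,q)$ denote the pointwise median of three functions.

**Lemma 2.1** *Let $x,y,p,q\in L^1(\mu)$, $z=\operatorname{med}(x,y,q)$ and $z'=x+y-z$. Then*

(a) $\|z-p\|+\|z'-p\|\le\|x-p\|+\|y-p\|$;

(b) $\|z-p\|\le\frac12(\|x-p\|+\|y-p\|)-\frac12\|x-y\|+\|q-p\|$.

*Proof* At each point, $z=(1-t)x+ty$ and $z'=tx+(1-t)y$ for some $t\in[0,1]$. Convexity gives (a). For real numbers,
$$|\operatorname{med}(x,y,p)-p|=\tfrac12\bigl(|x-p|+|y-p|-|x-y|\bigr),$$
and the median is $1$-Lipschitz in its last argument. Integration gives (b). □

The next lemma is a form of the classical description of contractive projections in $L^1$ [20].

**Lemma 2.2** *Let $\theta:\Omega\to\Theta$ and $g:\Omega\to\mathbb R$ be measurable, and suppose that $m=\theta_*(|g|\mu)$ is $\sigma$-finite. Then $Jw=g\cdot(w\circ\theta)$ is a linear isometry of $L^1(m)$ into $L^1(\mu)$, and it has a linear left inverse $J^\sharp$ of norm at most one. For every nonexpansive $R$ on $L^1(m)$, the mapping $JRJ^\sharp$ is nonexpansive, and its fixed point set is $J(\operatorname{Fix}(R))$.*

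*Proof* The definition of $m$ makes $J$ an isometry. Let $J^\sharp x$ be the density of $\theta_*(\operatorname{sgn}(g)x\mu)$ with respect to $m$, where $\operatorname{sgn}0=0$. Then $\|J^\sharp x\|\le\|x\|$ and $J^\sharp J=I$. A fixed point of $JRJ^\sharp$ has the form $Jw$, and $JRJ^\sharp Jw=Jw$ is equivalent to $Rw=w$. □

**Lemma 2.3** *Let $t\ge0$, and let $\pi$ be a finite measure on $\Omega\times\Omega$ whose marginals are absolutely continuous with respect to $\mu$. There is a nonexpansive mapping $N$ on $L^1(\mu)$ such that $\min\{x,t\}\le Nx\le x$ and*
$$\operatorname{Fix}(N)=\bigl\{x:\min\{x(s),x(s')\}\le t\text{ for }\pi\text{-almost all }(s,s')\bigr\}.$$

*Proof* Let $d_1,d_2$ be the densities of the marginals. Dividing $\pi$ by $2(1+d_1(s)+d_2(s'))$ preserves its null sets. So we may assume that the sum of the marginals has density $d\le1$.

Put $\phi_x(s,s')=(\min\{x(s),x(s')\}-t)^+$. Let $D_x$ be the density of the sum of the two marginals of $\phi_x\pi$, and set $Nx=x-D_x$. Then $0\le D_x\le(x-t)^+$, and $D_x=0$ exactly when $\phi_x=0$ $\pi$-almost everywhere. It remains to prove that $N$ is nonexpansive.

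The mapping of the plane that subtracts $(\min\{a,b\}-t)^+$ from both coordinates of $(a,b)$ is continuous. On three polygonal regions it equals $(a,b)$, $(t,b-a+t)$ and $(a-b+t,t)$. It is therefore nonexpansive in the $\ell^1$ norm. The measure $(Nx)\mu$ is the sum of $(1-d)x\mu$, the first marginal of $(x(s)-\phi_x)\pi$, and the second marginal of $(x(s')-\phi_x)\pi$. Consequently,
$$\|Nx-Ny\|\le\int(1-d)|x-y|\,d\mu+\int\bigl(|x-y|(s)+|x-y|(s')\bigr)\,d\pi=\|x-y\|.\qquad\square$$

**Lemma 2.4** ([17], Theorems 3.1 and 3.2) *Every bounded linear operator $A:L^1\to L^1$ has a representation*
$$Ax(s)=\int x\,d\nu_s\quad\text{a.e.},\qquad \nu_s=\sum_{n\ge1}a_n(s)\delta_{\sigma_n(s)}+\rho_s,\tag{3}$$
*where $a_n$, $\sigma_n$ and the finite signed measures $\nu_s,\rho_s$ depend measurably on $s$. For almost every $s$, the points $\sigma_n(s)$ are distinct, $|a_n(s)|\ge|a_{n+1}(s)|$, $\sum_n|a_n(s)|<\infty$, and $\rho_s$ has no atoms. Moreover, $\int_0^1|\nu_s|(E)\,ds\le\|A\|\,|E|$ for every Borel set $E$.*

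**Lemma 2.5** *Let $\Lambda$ be a Polish space, and let $G\subset\Lambda\times X$ and $M_n:\Lambda\times\Omega_0\to X$ be Borel. Suppose that, whenever the section $G_\lambda$ is nonempty, $M_n(\lambda,\omega)$ converges weakly to a point of $G_\lambda$ on a set of positive probability. Then $\{\lambda:G_\lambda\ne\emptyset\}$ is Borel.*

*Proof* Choose functionals $\varphi_1,\varphi_2,\dots$ that separate the points of $X$. Consider the Borel set of triples $(\lambda,\omega,x)$ such that $x\in G_\lambda$ and $\varphi_k(M_n(\lambda,\omega))\to\varphi_k(x)$ for every $k$. Its projection to $\Lambda\times\Omega_0$ is injective, so the image $E$ is Borel ([21], Theorem 15.1). Thus $\lambda\mapsto\mathbb P(E_\lambda)$ is a Borel function. It is positive exactly when $G_\lambda\neq\emptyset$. □

Let $\mathcal U$ be the set of finite sequences of positive integers, including the empty sequence $\emptyset$. We write $|u|$ for the length of $u$, $uj$ for $u$ followed by $j$, and $v\preceq u$ when $v$ is an initial segment of $u$. A *tree* is a nonempty set $\Delta\subset\mathcal U$ closed under initial segments. A *branch* is an infinite sequence whose finite initial segments all lie in $\Delta$. The trees form a closed subset of $\{0,1\}^{\mathcal U}$. Those having a branch form a complete analytic set, which is not Borel ([21], Theorem 27.1).

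**Definition 2.3** An operator $A:X\to Y$ *encodes trees* if there are $S\in\mathcal N(Y)$ and a continuous mapping $\Delta\mapsto T_\Delta\in\mathcal N(X)$ such that $(T_\Delta,S)$ is consistent if and only if $\Delta$ has a branch.

If $A$ encodes trees, then its set of consistent pairs is not Borel.

## 3 Algorithms and convergence results

First let $A$ be a weighted composition operator, and let $K,T,S\in\mathcal N(L^1)$. The product $H=L^1\times L^1$ with the sum norm is the $L^1$ space of two copies of $[0,1]$. Apply Lemma 2.2 with $\theta$ equal to the identity on the first copy and to $\sigma$ on the second, and with weights $1$ and $g$. Then $|E|\le m(E)\le(1+\|A\|)|E|$ and $Jx=(x,Ax)$. The mappings
$$Q_1(x,y)=(Tx,Sy),\qquad Q_2(x,y)=(Kx,y),\qquad Q_3=JJ^\sharp$$
are nonexpansive on $H$. Their common fixed points are the pairs $(x,Ax)$ with $x\in\operatorname{Fix}(K)\cap\Gamma(T,S)$.

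**Algorithm 3.1**

INITIALIZATION: Fix a dense sequence $\{q_l\}$ in $H$ and a point $z_0\in H$. Set $b_0^k=z_0$ for all $k\ge1$.

ITERATIVE STEP: Independently of each other and of the past, draw $k\ge0$ with probability $2^{-k-1}$, draw $l\ge1$ with probability $2^{-l}$, and draw $i\in\{1,2,3\}$ and $\varepsilon\in\{-1,1\}$ uniformly. Put
$$Z(z,z')=\frac{z+z'}2+\varepsilon\Bigl(\operatorname{med}(z,z',q_l)-\frac{z+z'}2\Bigr).$$
If $k=0$, compute
$$z_{n+1}=Z(z_n,Q_iz_n).\tag{4}$$
If $k\ge1$ and $\|z_n-b_n^k\|>1/k$, compute
$$b_{n+1}^k=Z(z_n,b_n^k),\qquad z_{n+1}=(1-2^{-k})z_n+2^{-k}b_{n+1}^k.\tag{5}$$
All variables not updated by these rules keep their values.

LAST STEP: Replace $n$ by $n+1$.

At any time, only finitely many of the anchors $b_n^k$ differ from $z_0$.

For $X=Y=\ell^1$ we use a deterministic search, a version of the familiar selection of a leftmost path.

**Algorithm 3.2**

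INITIALIZATION: Fix a dense sequence $\{q_i\}$ in $\ell^1$. Let $B(k,i)$ be the closed ball with center $q_i$ and radius $2^{-k}$.

ITERATIVE STEP: Let $\Gamma_n$ be the set of all $p$ satisfying
$$\|Tq_i-p\|\le\|q_i-p\|,\qquad\|Sq_i-Ap\|\le\|q_i-Ap\|\qquad\text{for all }i\le n.\tag{6}$$
If $\Gamma_n=\emptyset$, put $x_n=0$. Otherwise, for $k=1,\dots,n$ in turn, let $i_k$ be the least index such that $\Gamma_n\cap B(1,i_1)\cap\dots\cap B(k,i_k)\ne\emptyset$. Put $x_n=q_{i_n}$.

LAST STEP: Replace $n$ by $n+1$.

**Theorem 3.1** *Let $A$ be a weighted composition operator on $L^1$, and let $K,T,S\in\mathcal N(L^1)$ satisfy $\operatorname{Fix}(K)\cap\Gamma(T,S)\ne\emptyset$. Almost surely, the sequence $\{z_n\}$ of Algorithm 3.1 converges in norm to a point $(x^*,Ax^*)$ with $x^*\in\operatorname{Fix}(K)\cap\Gamma(T,S)$.*

*Proof* Let $p$ be a common fixed point of $Q_1,Q_2,Q_3$. Define
$$\Phi_n=\|z_n-p\|+\sum_{k\ge1}2^{-k}\|b_n^k-p\|,$$
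$$G(z,z')=\tfrac12\bigl(\|z-p\|+\|z'-p\|\bigr)-\|Z(z,z')-p\|.$$
By Lemma 2.1(a), the mean of $G$ over $\varepsilon$ is nonnegative. By Lemma 2.1(b),
$$G(z,z')\ge\delta/4\quad\text{if}\quad\|z-z'\|>\delta,\quad\varepsilon=1,\quad\|q_l-p\|\le\delta/4.\tag{7}$$
In step (4) we have $\|Q_iz_n-p\|\le\|z_n-p\|$, and so
$$\Phi_{n+1}\le\Phi_n-G(z_n,Q_iz_n).$$
In step (5), convexity of the norm gives
$$\Phi_{n+1}\le\Phi_n-2^{1-k}G(z_n,b_n^k).$$
Thus $\{\Phi_n\}$ is a nonnegative supermartingale and converges almost surely.

For each $\eta>0$, the event $\Phi_{n+1}\le\Phi_n-\eta$ therefore occurs only finitely often. By Lévy's conditional Borel–Cantelli lemma ([22], Theorem 12.15), its conditional probabilities given the past have a finite sum almost surely.

Fix $i$ and $\delta>0$. By (7), whenever $\|z_n-Q_iz_n\|>\delta$, this conditional probability for $\eta=\delta/4$ is at least a positive constant independent of $n$. Hence this happens only finitely often, and $\|z_n-Q_iz_n\|\to0$ almost surely.

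The same argument with $\delta=1/k$ and $\eta=2^{1-k}\delta/4$ shows that, almost surely, $\|z_n-b_n^k\|\le1/k$ for all large $n$. From then on $b_n^k$ is constant, so any two later iterates are within $2/k$ of each other. Since $k$ is arbitrary, $\{z_n\}$ is a Cauchy sequence. By continuity, its limit is fixed by each $Q_i$. □

**Theorem 3.2** *Let $A$ be a bounded linear operator on $\ell^1$ each of whose rows tends to zero. Then Algorithm 3.2 is a method, and it converges in norm to a point of $\Gamma(T,S)$ for every consistent pair $(T,S)$.*

*Proof* Write $\Gamma=\Gamma(T,S)$. Every solution satisfies (6). Conversely, letting $q_i$ approach $p$ and then $Ap$ shows that $\bigcap_n\Gamma_n=\Gamma$.

Closed balls are compact for coordinatewise convergence, and $A$ preserves this convergence on bounded sets. By dominated convergence, $p\mapsto\|y-p\|-\|q-p\|$ is continuous for it. This function also depends continuously on $y$, uniformly in $p$. Let $C$ be a finite intersection of closed balls. It follows that each $\Gamma_n\cap C$ is compact for coordinatewise convergence, and that $\Gamma_n\cap C\neq\emptyset$ is a closed condition on $(T,S)$. So the algorithm is Borel. Moreover, if $\Gamma\cap C=\emptyset$, then $\Gamma_n\cap C=\emptyset$ for all large $n$.

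Define $i_1^*,i_2^*,\dots$ by the rule of the algorithm with $\Gamma$ in place of $\Gamma_n$, and put $C_k=\bigcap_{l\le k}B(l,i_l^*)$. By the last observation and induction on $k$, we have $(i_1,\dots,i_k)=(i_1^*,\dots,i_k^*)$ for all large $n$. The nonempty closed sets $\Gamma\cap C_k$ decrease and have diameter at most $2^{1-k}$, so they have a common point $x^*$. For large $n$, the ball $B(n,i_n)$ meets $C_k$. Hence $\|x_n-x^*\|\le2^{-n}+2^{1-k}$, and $x_n\to x^*$. □

We now show that the hypotheses on $A$ are necessary. By Lemma 2.4, an operator on $L^1$ that is not a weighted composition operator has a diffuse part or a second atom. Propositions 3.1 and 3.2 treat the first case, and Proposition 3.3 treats the second.

**Proposition 3.1** *Let $A:L^1(\mu)\to L^1(\nu)$ be a bounded linear operator between separable spaces. Suppose that there are a bounded sequence $\{e_j\}$ with pairwise disjoint supports and a set $B$ with $0<\nu(B)<\infty$ such that $Ae_j\ge1$ on $B$ for every $j$. Then $A$ encodes trees.*

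*Proof* Relabel the sequence as $\{e_u\}$, with $u\in\mathcal U\setminus\{\emptyset\}$. Write $h(y)=\operatorname{ess\,inf}_By$. Starting from $x_\emptyset=0$, we choose $\lambda_u\in(0,2^{-|u|}]$ inductively so that
$$x_u=\sum_{\emptyset\ne v\preceq u}\lambda_ve_v\quad\text{satisfies}\quad h(Ax_u)=1-2^{-|u|}.\tag{8}$$
To see that this is possible, let $u=u'j$. The function $\lambda\mapsto h(Ax_{u'}+\lambda Ae_u)$ is finite on $[0,\infty)$. It is an infimum of affine functions, namely the averages over subsets of $B$. So it is concave and upper semicontinuous, hence continuous. It exceeds its initial value by at least $\lambda$, and the intermediate value theorem gives $\lambda_u$.

Since the supports are disjoint, Lemma 2.2 applies to $Jc=\sum_uc_u\lambda_ue_u$, with $m(\{u\})=\lambda_u\|e_u\|>0$. Apply Lemma 2.3 on $L^1(m)$, with $t=0$ and with a measure $\pi$ charging exactly the pairs that are incomparable under $\preceq$. Let $N$ be the resulting mapping. Let $R_\Delta$ be the pointwise truncation onto $\{0\le c\le\mathbf 1_\Delta\}$, and put
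$$T_\Delta=JNR_\Delta J^\sharp.$$
This mapping is nonexpansive, and it depends continuously on $\Delta$ by dominated convergence. Because $N$ preserves the range of $R_\Delta$, the set $\operatorname{Fix}(T_\Delta)$ consists of those $Jc$ for which $0\le c\le1$ and the support of $c$ is a chain in $\Delta$.

Let $Sy=\max\{y,1\}$ on $B$, and $Sy=y$ elsewhere. Suppose that $\Delta$ has a branch. The points $x_u$ along it converge to some $x\in\operatorname{Fix}(T_\Delta)$, and $Ax\ge1$ on $B$ by (8). So $(T_\Delta,S)$ is consistent.

If $\Delta$ has no branch, all its chains are finite. Each $x\in\operatorname{Fix}(T_\Delta)$ then satisfies $Ax\le Ax_u$ on $B$ for some $u$. Hence $h(Ax)<1$ and $Ax\notin\operatorname{Fix}(S)$. □

**Proposition 3.2** *Let $A:L^1\to L^1$ have the representation (3). If $\rho_s\ne0$ on a set of positive measure, then $A$ encodes trees.*

*Proof* There is an interval $V$ with rational endpoints such that $r(s)=\rho_s(V)$ is nonzero on a set of positive measure. Divide $V$ into $M$ equal intervals. Retain each of them independently with probability $\vartheta$, and let $z$ be $1/\vartheta$ times the indicator of the retained set. Then $\mathbb E\|z\|\le1$, and the support of $z$ has measure $\vartheta\|z\|$.

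For almost every $s$, the atomic part of (3) satisfies
$$\mathbb E\min\Bigl\{1,\Bigl|\sum_na_n(s)z(\sigma_n(s))\Bigr|\Bigr\}\le\sum_n\min\{\vartheta,|a_n(s)|\}.$$
The right side does not depend on $M$ and tends to $0$ with $\vartheta$. The variable $\int z\,d\rho_s$ has mean $r(s)$ and variance at most $\vartheta^{-1}\sum_I\rho_s(I)^2$, where $I$ runs over the $M$ intervals. Since $\rho_s$ has no atoms, this bound tends to $0$ as $M\to\infty$.

Given $j$, choose first $\vartheta\le1/j$ small and then $M$ large. By dominated convergence we can arrange that
$$\mathbb E\int_0^1\min\{1,|Az-r|\}\,ds\le\frac1{3j}.$$
By Markov's inequality, some realization $z_j$ has $\|z_j\|\le3$ and $\int\min\{1,|Az_j-r|\}\le1/j$. Thus $Az_j\to r$ in measure, while the measure of the support of $z_j$ tends to zero.

Pass to a subsequence such that the integral of $z_j$ over the union of all later supports is at most $1/j$. Let $e_j$ be $z_j$ with that part removed. The $e_j$ are bounded in norm and have disjoint supports, and $Ae_j\to r$ in measure. By Egorov's theorem, a further subsequence converges uniformly on a set $B$ of positive measure on which $r$ has constant sign and is bounded away from zero. After discarding finitely many terms and multiplying by a constant, we can apply Proposition 3.1. □

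**Proposition 3.3** *Let $A:L^1\to L^1$ have the representation (3). If $a_2\ne0$ on a set of positive measure, then $A$ encodes trees.*

*Proof* We find infinitely many places at which $A$ approximately adds two independent inputs. We then use them to impose a system of inequalities whose solutions determine a branch.

*Step 1. Localization.* For almost every $s$ with $a_2(s)\neq0$, there are nonzero rationals $\alpha_1,\alpha_2$ and disjoint intervals $V_1,V_2$ with rational endpoints such that
$$\sigma_i(s)\in V_i,\qquad|a_i(s)-\alpha_i|+|\nu_s|\bigl(V_i\setminus\{\sigma_i(s)\}\bigr)\le\frac{|\alpha_i|}{100},\qquad i=1,2.$$
There are only countably many choices, so one choice works on a Borel set $B$ of positive measure. Let $z$ be a Borel function with $|z|\le1$. Put $x=z/\alpha_i$ on $V_i$ and $x=0$ elsewhere. Then (3) gives
$$\bigl|Ax(s)-z(\sigma_1(s))-z(\sigma_2(s))\bigr|\le\tfrac1{50}\quad\text{for almost all }s\in B.\tag{9}$$
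By the last assertion of Lemma 2.4, the image under $\sigma_i$ of Lebesgue measure on $B$ is absolutely continuous.

*Step 2. Independent inputs.* We construct sets $B^r\subset B$ of positive measure and pairwise disjoint Borel sets $W_i^r\subset V_i$, for $r\in\mathbb N$ and $i=1,2$, such that $\sigma_i(B^r)\subset W_i^r$.

Suppose that $B'\subset B$ has positive measure and that $\sigma_i(B')$ avoids the sets $W_i^{r'}$ already chosen. Initially $B'=B$. Partition each $V_i$ into finitely many intervals whose preimages in $B'$ under $\sigma_i$ have measure less than $|B'|/3$. For some pair $I_1,I_2$ of these intervals, the set
$$B^r=B'\cap\sigma_1^{-1}(I_1)\cap\sigma_2^{-1}(I_2)$$
has positive measure. Put $W_i^r=I_i\setminus\bigcup_{r'<r}W_i^{r'}$. Continue with $B'\setminus(\sigma_1^{-1}(I_1)\cup\sigma_2^{-1}(I_2))$, which still has positive measure.

Let $\Xi=\{-1,1\}^{\mathbb N}$ carry the uniform product probability $\gamma$. The image under $\sigma_1$ of Lebesgue measure on $B^r$ has no atoms. Hence there is a Borel mapping $\kappa_r:W_1^r\to\Xi$ such that $\kappa_r\circ\sigma_1$ sends normalized Lebesgue measure on $B^r$ to $\gamma$.

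*Step 3. The mappings $T_\Delta$ and $S$.* Let $\tau_j:\Xi\to\Xi$ change the sign of the $j$th coordinate, and let $\tau_0$ change all signs. Put $\Theta=(\mathcal U\times\Xi)\sqcup\mathcal U$. A function $w$ on $\Theta$ consists of functions $v_u$ on $\Xi$ and numbers $c_u$, for $u\in\mathcal U$. A *test* is one of the following triples $(F,F',C)$, where $u\in\mathcal U$ and $j\in\mathbb N$:

(i) $(v_u,\,-v_u,\,c_\emptyset)$;

(ii) $(v_u,\,v_u\circ\tau_0,\,c_u)$ or $(-v_u,\,-v_u\circ\tau_0,\,c_u)$;

(iii) $(v_u,\,-v_u\circ\tau_j,\,-c_{uj})$.

The *value* of a test is the function $\min\{F,F'\}+C$ on $\Xi$.

There are countably many tests. Assign two indices $r,r'$ to each of them, using no index twice. Define
$$Jw=\begin{cases}(F\circ\kappa_r)/\alpha_1&\text{on }W_1^r,\\ (F'\circ\kappa_{r'})/\alpha_1&\text{on }W_1^{r'},\\ C/\alpha_2&\text{on }W_2^r\cup W_2^{r'},\end{cases}$$
and put $Jw=0$ outside these sets. This has the form required in Lemma 2.2, with a bounded weight, so $m$ is finite.

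Let $I_\Delta$ be the set of all $w$ with $|w|\le1$, $c_\emptyset=1$, and $c_u=-1$ for $u\notin\Delta$. Let $R_\Delta$ be the pointwise truncation onto $I_\Delta$, and put $T_\Delta=JR_\Delta J^\sharp$. This mapping is nonexpansive, depends continuously on $\Delta$, and has fixed point set $J(I_\Delta)$. We represent each element of $I_\Delta$ by a Borel function that satisfies the defining conditions everywhere.

For each test, disintegration over $\Xi$ gives a probability measure on $B^r\times B^{r'}$ whose marginals are the normalized Lebesgue measures and under which
$$\xi:=\kappa_r(\sigma_1(s))=\kappa_{r'}(\sigma_1(s'))\quad\text{almost surely}.$$
The law of $\xi$ is $\gamma$. For $w\in I_\Delta$ and $y=AJw$, inequality (9) shows that, almost surely,
$$\Bigl|\min\{y(s),y(s')\}-\bigl(\min\{F(\xi),F'(\xi)\}+C\bigr)\Bigr|\le\tfrac1{50}.\tag{10}$$
Let $\pi$ be the sum of these measures with positive summable weights. Let $S$ be the mapping given by Lemma 2.3 for $\pi$ and $t=1/50$. By (10), the following two statements hold for $w\in I_\Delta$:

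- If every test has value at most $0$, then $AJw\in\operatorname{Fix}(S)$.
- If $AJw\in\operatorname{Fix}(S)$, then every test has value at most $1/25$ almost everywhere.

*Step 4. A branch gives a solution.* Let $\beta$ be a branch of $\Delta$. If $u$ lies on $\beta$ and is followed there by $j$, put $c_u=1$ and $v_u(\xi)=\xi_j$. For all other $u$, put $c_u=-1$ and $v_u\equiv1$. Then $w\in I_\Delta$.

A test with $C=-1$ has value at most $0$. In each test with $C=1$ we have $F'=-F$. This is immediate for (i). For (ii) it holds because $v_u$ is then odd. For (iii) it holds because $uj$ is then off $\beta$, so that $v_u$ does not depend on $\xi_j$. Since $|F|=1$, all these tests have value $0$. Hence $Jw\in\Gamma(T_\Delta,S)$.

*Step 5. A solution gives a branch.* Let $w\in I_\Delta$ and $AJw\in\operatorname{Fix}(S)$. Tests (i) give $|v_u|\ge24/25$ almost everywhere, for every $u$.

Suppose that $c_u>0$. If $\operatorname{sgn}v_u$ were almost everywhere constant, one of the tests (ii) would have value greater than $24/25$. So it is not constant. By Kolmogorov's zero–one law, it fails to be almost everywhere invariant under some $\tau_j$ with $j\geq1$. Since $\tau_j$ is a measure-preserving involution, the set
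$$\{v_u>0,\ v_u\circ\tau_j<0\}$$
has positive measure. Test (iii) now gives $24/25-c_{uj}\le1/25$, and so $c_{uj}>0$.

Starting from $c_\emptyset=1$, we obtain an infinite sequence with $c_u>0$ for all its initial segments $u$. Since $c_u=-1$ outside $\Delta$, this sequence is a branch of $\Delta$. □

We can now prove the main result.

**Theorem 3.3** *Let $X=Y=L^1$ or $X=Y=\ell^1$, and let $A:X\to X$ be a bounded linear operator. The following statements are equivalent.*

(a) *In the case of $L^1$, $A$ is a weighted composition operator. In the case of $\ell^1$, each row of $A$ tends to zero.*

(b) *Some method converges in norm to a point of $\Gamma(T,S)$, almost surely, for every consistent pair $(T,S)$.*

(c) *Some method converges weakly to a point of $\Gamma(T,S)$, on a set of positive probability, for every consistent pair $(T,S)$.*

(d) *The consistent pairs form a Borel subset of $\mathcal N(X)\times\mathcal N(X)$.*

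*If these statements fail, then $A$ encodes trees.*

*Proof* Statement (a) implies (b) by Theorem 3.2, or by Theorem 3.1 with $K=I$, taking the first component of $z_n$. Clearly (b) implies (c). The set $\{(T,S,x):x\in\Gamma(T,S)\}$ is closed, so (c) implies (d) by Lemma 2.5. It remains to show that $A$ encodes trees when (a) fails, since (d) then fails too.

Let $X=L^1$. If $a_2=0$ and $\rho_s=0$ almost everywhere, then (3) reads $Ax=a_1\cdot(x\circ\sigma_1)$, and (a) holds. In every other case, Proposition 3.2 or Proposition 3.3 applies.

Let $X=\ell^1$. If (a) fails, some row $(\alpha_j)$, say the $i$th, has $|\alpha_j|\ge c>0$ for infinitely many $j$. For these $j$, let $e_j$ be the $j$th unit vector divided by $\alpha_j$. Proposition 3.1 applies with $B=\{i\}$. □

**Corollary 3.1**

(a) *Let $A$ be a nonzero bounded linear operator from $L^1$ into a separable Hilbert space. No method converges weakly to a solution of (1), with positive probability, for every consistent pair.*

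(b) *Let $X=L^1$ and $f\equiv\varphi$, where $0\ne\varphi\in L^\infty[0,1]$. No sequence of Borel mappings $M_n(T,\omega)$ converges weakly to a solution of (2), with positive probability, for every nonexpansive $T$ for which (2) has a solution.*

*Proof* Let $A_0:L^1\to\mathbb R$ be a nonzero bounded linear functional. Its representing function has constant sign and is bounded away from zero on some set of positive measure. Suitable multiples of the indicators of disjoint subsets of that set form a bounded sequence with $A_0e_j=1$. Apply Proposition 3.1, with $\nu$ a point mass. The closed set
$$G=\{(\Delta,x):x\in\operatorname{Fix}(T_\Delta),\ A_0x\ge1\}$$
has a nonempty section exactly when $\Delta$ has a branch. Moreover, (8) shows that $A_0\le1$ on $\operatorname{Fix}(T_\Delta)$.

For (a), choose $y$ so that $A_0x=\langle Ax,y\rangle$ is nonzero, and let $S$ be the metric projection onto $\{v:\langle v,y\rangle\ge1\}$. Then $\Gamma(T_\Delta,S)=G_\Delta$. For (b), take $A_0x=-\int\varphi x$. The solutions of (2) are the maximizers of $A_0$ on $\operatorname{Fix}(T_\Delta)$, and they form the set $G_\Delta$ whenever $\Delta$ has a branch. In either case, a convergent method would contradict Lemma 2.5. □

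**Remark 3.1** The negative results do not need the mapping $K$, and they hold for one fixed mapping $S$. They apply even to methods that know $T$ and $S$ completely, whereas Algorithms 3.1 and 3.2 use only finitely many values of these mappings in each step. The positive results concern mappings defined on the whole space and give no rate of convergence. Algorithm 3.2 serves to prove existence and is not intended for computation.

We close with some operators on each side of the classification.

**Example 3.1** On $L^1$, Theorem 3.1 applies to every bounded multiplication operator, including the operator $\frac12I$ used in [6]. It also applies to $Ax(s)=x(2s\bmod1)$.

A weighted composition operator sends functions with disjoint supports to functions with disjoint supports. The indicators of the two halves of $[0,1]$ show that none of the operators
$$A_1x(s)=\int_0^sx(t)\,dt,\qquad A_2x(s)=x(s)+x\bigl((s+\tfrac12)\bmod1\bigr),\qquad I+\epsilon A_1\quad(\epsilon\ne0)$$
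has this property. By Theorem 3.3, no method solves all consistent problems for any one of them. In particular, an arbitrarily small perturbation of the identity destroys solvability.

On $\ell^1$, the operator $(Ax)_j=x_j+x_{j+1}$ also adds two inputs. Its rows tend to zero, however, so Algorithm 3.2 converges for every consistent pair. For the rank one operator $Ax=(\sum_jx_j,0,0,\dots)$, no method does.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587-600 (2009)
3. Moudafi, A: A note on the split common fixed-point problem for quasi-nonexpansive operators. Nonlinear Anal. **74**, 4083-4087 (2011)
4. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301-323 (2012)
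5. Ansari, QH, Nimana, N, Petrot, N: Split hierarchical variational inequality problems and related problems. Fixed Point Theory Appl. **2014**, Article ID 208 (2014)
6. Ansari, QH, Rehan, A, Wen, C-F: Split hierarchical variational inequality problems and fixed point problems for nonexpansive mappings. J. Inequal. Appl. **2015**, Article ID 274 (2015)
7. Crandall, MG, Tartar, L: Some relations between nonexpansive and order preserving mappings. Proc. Am. Math. Soc. **78**, 385-390 (1980)
8. Schöpfer, F, Schuster, T, Louis, AK: An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Probl. **24**, 055008 (2008)
9. Ishikawa, S: Common fixed points and iteration of commuting nonexpansive mappings. Pac. J. Math. **80**, 493-501 (1979)
10. Suzuki, T: Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces. Fixed Point Theory Appl. **2005**, 103-123 (2005)
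11. Haslebacher, S, Lill, J, Schnider, P, Weber, S: Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089 (2025)
12. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939 (2026)
13. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. arXiv:1506.05127 (2015)
14. Papadimitriou, CH: On selecting a satisfying truth assignment. In: Proceedings of the 32nd IEEE Symposium on Foundations of Computer Science, pp. 163-169 (1991)
15. Combettes, PL, Pesquet, J-C: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221-1248 (2015)
16. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
17. Kalton, NJ: The endomorphisms of $L_p$ ($0\le p\le1$). Indiana Univ. Math. J. **27**, 353-381 (1978)
18. Bellare, M, Goldreich, O, Sudan, M: Free bits, PCPs, and nonapproximability - towards tight results. SIAM J. Comput. **27**, 804-915 (1998)
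19. Thornton, R: An algebraic approach to Borel CSPs. arXiv:2203.16712 (2022)
20. Douglas, RG: Contractive projections on an $L_1$ space. Pac. J. Math. **15**, 443-462 (1965)
21. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
22. Williams, D: Probability with Martingales. Cambridge University Press, Cambridge (1991)
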